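# Saturated Conditional Independence over Undetermined Sets of Random Variables with Constraints on Missing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Koehler and Link axiomatized pure implication of saturated conditional independence statements, where the set of random variables is undetermined, assuming that any combination of variables may be missing. They left open the case in which some variables are never missing. Here, pure implication is axiomatized under every propositional constraint on which variables are observed. One additional rule suffices, and its number of premises is within one of the best possible. Constraints built from a fixed finite set of Boolean relations are then classified. A finite axiomatization exists exactly when, apart from unit clauses, the relations need only negative clauses or only positive clauses. Implication is decidable in polynomial time if the relations are Horn, and is coNP-complete otherwise. In the case that was left open, it is decided in time linear in the size of the fully written statements.

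## 1 INTRODUCTION

Conditional independence allows large probability distributions to be assembled from small ones, so it matters which independence statements follow from others. In general this implication problem is undecidable [Li (2023)]. Saturated conditional independence (SCI) statements, which involve all random variables, have both a finite axiomatization [Geiger and Pearl (1993)] and an almost linear-time decision procedure [Galil (1982)].

Koehler and Link (2014) studied SCI statements when data may be missing and the set of variables is undetermined. Their statement $I(Y|X)$ says that $Y$ is independent of all remaining variables, whichever these are, given any fully observed value of $X$. Their main theorem is that four rules, forming a system $\mathfrak C$, axiomatize the resulting notion of *pure implication*. The theorem assumes that nothing is known about where data can be missing. They posed the extension to a given set $S$ of variables that are never missing.

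Knowledge about missing data often takes other forms. Two variables may never be recorded together, one may be recorded only if another is, or at least one of several may be required. Suppose a clinic records *a(ge)*, *d(iet)*, and the results of a *b(iopsy)* and a *c(olonoscopy)*. The statements $I(bc|\emptyset)$, $I(d|b)$ and $I(d|c)$ do not imply $I(d|\emptyset)$, as this model shows, where $-$ marks missing data:

| $a$ | $b$ | $c$ | $d$ | $P$ |
|---|---|---|---|---|
| 0 | $-$ | $-$ | 0 | 0.5 |
| 1 | $-$ | $-$ | 1 | 0.5 |

If every patient has at least one of the two tests, the implication does hold. Each test can still be missing, so no choice of $S$ captures this knowledge. We therefore allow an arbitrary propositional formula $\Psi$ to describe which sets of variables can be observed.

**Contribution.** Section 2 defines implication under $\Psi$. In Section 3 we show that every counterexample contains one with two assignments. In Section 4 we prove that $\mathfrak C$ and one further rule axiomatize pure implication for every $\Psi$. In Section 5 we determine the finite sets $\Gamma$ of Boolean relations whose formulae admit a finite axiomatization. Section 6 treats fixed sets of variables, and Section 7 gives algorithms and hardness results. The outcome is the following classification, whose terms are defined in Section 2.

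| $\Gamma$ | Finite axiomatization | Pure implication |
|---|---|---|
| essentially negative | yes | linear time |
| essentially positive, not essentially negative | yes | coNP-complete |
| Horn, not essentially negative | no | polynomial time |
| all others | no | coNP-complete |

Both the theorem of Koehler and Link and their open problem belong to the first row. Sections 8 and 9 discuss earlier work and conclude.

## 2 IMPLICATION UNDER CONSTRAINTS ON MISSING DATA

Let $\mathfrak V$ be a countably infinite set of random variables. Juxtaposition denotes union, and $v$ may stand for $\{v\}$. A *probability model* over a finite set $V\subseteq\mathfrak V$ gives each $v\in V$ a finite domain containing the marker $-$, and has a distribution $P$ on the assignments of $V$. An assignment $t$ *observes* the set $o(t)=\{v\mid t(v)\neq -\}$.

An *SCI statement* is an expression $I(Y|X)$ with finite disjoint $X,Y\subseteq\mathfrak V$. A model over $V\supseteq XY$ *satisfies* it if

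$$P(\mathbf x,\mathbf y,\mathbf z)\,P(\mathbf x)=P(\mathbf x,\mathbf y)\,P(\mathbf x,\mathbf z)$$

for all assignments $\mathbf x,\mathbf y,\mathbf z$ of $X$, $Y$ and $V-XY$ such that $\mathbf x$ contains no marker.

Let $\Psi$ be a propositional formula over $\mathfrak V$, where $v$ is read as "$v$ is observed". A finite set $p\subseteq\mathfrak V$ is a *pattern* of $\Psi$ if making exactly the members of $p$ true satisfies $\Psi$. A model over $V$ *obeys* $\Psi$ if $V$ contains the variables of $\Psi$ and $o(t)$ is a pattern whenever $P(t)>0$.

Throughout, $\Sigma\cup\{\varphi\}$ is a finite set of SCI statements and $V_{\Sigma,\varphi}$ is its set of variables. The set $V_0$ consists of $V_{\Sigma,\varphi}$ and the variables of $\Psi$, and $e$ is a variable outside $V_0$.

**Definition 1** *For finite $V\supseteq V_0$, write $\Sigma\models_{\Psi,V}\varphi$ if every model over $V$ that obeys $\Psi$ and satisfies $\Sigma$ satisfies $\varphi$. If this holds for all finite $V\supseteq V_0$, then $\Sigma$* purely implies *$\varphi$ under $\Psi$, written $\Sigma\models_\Psi\varphi$.*

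The setting of Koehler and Link is $\Psi=\text{true}$, and their open problem is $\Psi=\bigwedge_{v\in S}v$.

An inference rule is a set of instances, each with finitely many SCI statements as premises and one as conclusion. Rules may depend on $\Psi$ in any way. A rule is *sound* if in every instance the premises purely imply the conclusion under $\Psi$. A set of sound rules is an *axiomatization* if it infers $\varphi$ from $\Sigma$ whenever $\Sigma\models_\Psi\varphi$. It is *$k$-ary* if no instance has more than $k$ premises. Every finite list of Horn rules is $k$-ary for some $k$. An inference is *within $V$* if it mentions only variables of $V$.

Table 1: The system $\mathfrak C$ of Koehler and Link (2014)

$$\frac{}{I(\emptyset|X)}\ (\text{triviality},\ \mathcal T)\qquad\qquad \frac{I(Y|X)}{I(Y-Z|XZ)}\ (\text{weak union},\ \mathcal W)$$

$$\frac{I(Y|X)\quad I(Z|X)}{I(YZ|X)}\ (\text{union},\ \mathcal U)\qquad \frac{I(Y|X)\quad I(Z|X)}{I(Y-Z|X)}\ (\text{difference},\ \mathcal D)$$

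Clauses are non-empty. A clause is *positive* if none of its variables is negated, and *negative* if all are. We identify such a clause with its set of variables. A conjunction of clauses is *essentially negative* if each clause is negative or a unit clause, and *essentially positive* if each clause is positive or a unit clause. It is *Horn* if each clause has at most one unnegated variable.

A Boolean relation has one of these three properties if a formula with that property defines it. A set $\Gamma$ of relations has the property if all its members do. We use the standard fact that a relation is Horn if and only if it is closed under coordinatewise conjunction. A *$\Gamma$-formula* is a conjunction of atoms $R(v_1,\dots,v_r)$ with $R\in\Gamma$, where variables may repeat.

## 3 TWO ASSIGNMENTS SUFFICE

This section removes the probabilities from Definition 1. A set $Y$ *splits* a set $K$ if both $K\cap Y$ and $K-Y$ are non-empty.

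**Definition 2** *A* $\Psi$-pair *$(K,A)$ consists of disjoint finite sets for which there are patterns $p,q$ of $\Psi$ with $A\subseteq p\cap q$ and $p\cup q=KA$. It* violates *$I(Y|X)$ if $X\subseteq A$ and $Y$ splits $K$. A* witness *is a $\Psi$-pair that violates $\varphi$ and no member of $\Sigma$.*

A pair describes two assignments that differ on $K$, share data values on $A$, and are both missing elsewhere. Every partition of a single pattern into two sets is a $\Psi$-pair. The next proof adapts the minimal-pair argument of Sagiv et al. (1981) from relations to distributions.

**Theorem 3** *Let $V\supseteq V_0$ be finite. Then $\Sigma\not\models_{\Psi,V}\varphi$ if and only if there is a witness $(K,A)$ with $KA\subseteq V$.*

**Proof** Let $(K,A)$ be such a witness, with patterns $p,q$. Let $t$ be $0$ on $p$ and missing elsewhere. Let $t'$ be $0$ on $A$, $1$ on $q-A$, and missing elsewhere. These assignments differ exactly on $K$. Giving each probability $1/2$ yields a model that obeys $\Psi$.

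Consider a statement $I(Z|W)$ over $V$. If $W\not\subseteq A$, each marker-free assignment of $W$ extends to at most one of $t,t'$, so the statement holds. If $W\subseteq A$, it holds exactly when $t$ and $t'$ agree on $Z$ or on $V-Z$. Hence the model fails precisely the statements that $(K,A)$ violates.

Conversely, let $P$ obey $\Psi$, satisfy $\Sigma$ and fail $\varphi=I(Y|X)$. Given assignments $t,t'$, let $t_E$ agree with $t'$ on $E$ and with $t$ elsewhere. A statement $I(Z|W)$ says that the matrix $P(\mathbf w,\cdot,\cdot)$ has rank at most one for each marker-free $\mathbf w$. It therefore holds if and only if

$$P(t)P(t')=P(t_Z)P(t_{V-Z})\tag{1}$$

for all $t,t'$ that agree on $W$ and have no marker there.

Call $(t,t')$ *bad* if $t,t'$ agree on $X$, have no marker there, and satisfy $P(t)P(t')>P(t_Y)P(t_{V-Y})$. Since (1) fails for $\varphi$, a bad pair exists: if the inequality goes the other way, pass to $(t_Y,t_{V-Y})$.

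Choose a bad pair for which $K=\{v\mid t(v)\ne t'(v)\}$ is smallest, and put $A=o(t)-K$. Both assignments have positive probability, so $o(t)$ and $o(t')$ make $(K,A)$ a $\Psi$-pair. We have $X\subseteq A$, and strictness of the inequality forces $Y$ to split $K$. Thus $(K,A)$ violates $\varphi$.

Suppose it also violates some $I(Z|W)\in\Sigma$. Then $K_1=K\cap Z$ and $K_2=K-Z$ are proper subsets of $K$. For $E\subseteq K$ put $g(E)=P(t_E)/P(t)$. Equation (1), applied to $t$ and $t_E$, gives

$$g(E)=g(E\cap K_1)\,g(E\cap K_2).$$

Badness means $g(K)>g(K\cap Y)g(K-Y)$. Factoring all three terms yields

$$g(K_1)g(K_2)>\prod_{j=1}^{2}g(K_j\cap Y)\,g(K_j-Y).$$

All factors are non-negative, so $g(K_j)>g(K_j\cap Y)g(K_j-Y)$ for some $j$. Then $(t,t_{K_j})$ is bad, contrary to the choice of $K$. ∎

**Corollary 4** *$\Sigma\not\models_\Psi\varphi$ if and only if there is a witness. If there is one, there is one with $KA\subseteq V_0e$.*

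**Proof** For the first claim, apply Theorem 3 to all $V$. For the second, delete the variables outside $V_0$ from $K,A,p,q$. If $K$ has lost a variable, add $e$ to $K$ and $p$. The result is a $\Psi$-pair that violates the same statements over $V_0$. ∎

Thus a rule is sound exactly when every $\Psi$-pair that violates the conclusion of an instance violates one of its premises. In particular, inferences by sound rules produce only implied statements, whatever variables they mention.

The results below also apply to multivalued dependencies with null markers [Lien (1982)]. A non-empty finite relation satisfies $X\twoheadrightarrow Y$ exactly when its uniform distribution satisfies $I(Y|X)$, and the counterexamples built in Theorem 3 are uniform. So the two implication problems coincide under every $\Psi$.

## 4 PURE IMPLICATION

We add to $\mathfrak C$ the *hitting rule*

$$\frac{I(U|X)\qquad I(Y-v\,|\,Xv)\ \text{ for all }v\in H}{I(Y|X)}\quad(\mathcal H).$$

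Here $H$ is a finite set disjoint from $X$. The side condition is that $H$ meets $A$ for every $\Psi$-pair $(K,A)$ such that $X\subseteq A$, $Y$ splits $K$, and $U$ does not split $K$. This is a propositional condition on $\Psi,X,Y,U,H$, and involves neither $\Sigma$ nor an underlying set $V$. Section 5 replaces it by syntactic conditions for every $\Gamma$ that admits a finite axiomatization.

One lemma serves both of our completeness proofs. It combines the dependency basis of Beeri, Fagin, and Howard (1977) with a maximal choice of the condition, as in Geiger and Pearl (1993).

**Lemma 5** *Let $\mathfrak R\supseteq\mathfrak C$ be a set of rules and $V\supseteq V_{\Sigma,\varphi}$ a finite set. Let $\Theta$ be the set of statements inferable from $\Sigma$ by $\mathfrak R$ within $V$, and suppose $\varphi=I(Y_0|X_0)\notin\Theta$. Then there are sets $X,U,B$ with $X_0\subseteq X\subseteq V$, $U\subseteq V-X$ and $B\in\{U,\ \mathfrak V-XU\}$ such that, for $Y=Y_0\cap B$:*

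1. *$Y$ splits $B$;*
2. *$I(U|X)\in\Theta$, and $I(Y-v|Xv)\in\Theta$ for every $v\in V-X$;*
3. *if $I(Z|W)\in\Theta$ and $W\subseteq X$, then $Z$ does not split $B$.*

*In particular, $I(Y|X)\notin\Theta$.*

**Proof** Choose $X$ maximal with $X_0\subseteq X\subseteq V$ and $I(Y_0-X|X)\notin\Theta$. The finite family $\mathcal F=\{Z\mid I(Z|X)\in\Theta\}$ contains $\emptyset$ and is closed under union and difference. So its minimal non-empty members are disjoint, and $\mathcal F$ consists of their unions. Let $U^*=\bigcup\mathcal F$. These minimal members and the infinite set $\mathfrak V-XU^*$ partition $\mathfrak V-X$ into *blocks*. No member of $\mathcal F$ splits a block.

The finite set $Y_0-X$ is not in $\mathcal F$, so it splits some block $B$. This gives 1. Put $U=B$ if $B$ is finite, and $U=U^*$ otherwise. Then $I(U|X)\in\Theta$.

For $v\in V-X$, maximality gives $I(Y_0-Xv|Xv)\in\Theta$, and $\mathcal W$ gives $I(U-v|Xv)\in\Theta$. The set $Y-v$ is the intersection of $Y_0-Xv$ and $U-v$ if $B$ is finite, and their difference otherwise. An intersection is obtained by two applications of $\mathcal D$, so 2 follows.

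Under the hypothesis of 3, rule $\mathcal W$ gives $Z-X\in\mathcal F$. As $B$ is disjoint from $X$, the set $Z$ does not split $B$. ∎

**Theorem 6** *For every propositional formula $\Psi$, the system $\mathfrak C\cup\{\mathcal H\}$ axiomatizes pure implication under $\Psi$. If $\Sigma\models_\Psi\varphi$, then $\varphi$ has an inference from $\Sigma$ within $V_{\Sigma,\varphi}$ in which every application of $\mathcal H$ has $|H|\le|\Sigma|$.*

**Proof** For soundness, fix a $\Psi$-pair $(K,A)$. The sets that do not split $K$ include $\emptyset$ and are closed under union and difference. This covers $\mathcal T$, $\mathcal U$ and $\mathcal D$. If $Z\subseteq A$, then $Y-Z$ splits $K$ exactly when $Y$ does, which covers $\mathcal W$. If the pair violates the conclusion of $\mathcal H$ but not $I(U|X)$, there is some $v\in H\cap A$, and the pair violates $I(Y-v|Xv)$.

Now suppose $\Sigma\models_\Psi\varphi$, but no inference of the stated kind exists. Apply Lemma 5 with $V=V_{\Sigma,\varphi}$ and with $\mathcal H$ restricted to $|H|\le|\Sigma|$. For each $I(Z|W)\in\Sigma$ with $W\not\subseteq X$, choose one element of $W-X$. Let $H$ be the set of chosen elements.

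We check the side condition. Let $(K,A)$ be a $\Psi$-pair with $X\subseteq A$ such that $Y$ splits $K$ and $U$ does not. Then $K$ avoids $X$, meets $B$, and lies either inside or outside $U$. Hence $K\subseteq B$, and $Y_0$ splits $K$. So the pair violates $\varphi$.

By Corollary 4, the pair also violates some $I(Z|W)\in\Sigma$. Then $Z$ splits $B$, so $W\not\subseteq X$ by Lemma 5(3). Thus $H$ meets $W\subseteq A$.

The side condition holds, and the premises of $\mathcal H$ are in $\Theta$ by Lemma 5(2). Therefore $I(Y|X)\in\Theta$, a contradiction. ∎

The bound on $|H|$ shows that no other system saves more than one premise.

**Corollary 7** *If pure implication under $\Psi$ has any $k$-ary axiomatization, then $\mathfrak C$ and the instances of $\mathcal H$ with $|H|\le k$ form an axiomatization.*

**Proof** Each rule instance of the given axiomatization is an implication from at most $k$ statements. Replace it by the inference from Theorem 6. ∎

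## 5 FINITE AXIOMATIZATIONS

Let $\Psi$ be a conjunction of positive and negative clauses, and let $S$ be the set of variables that form positive unit clauses. Let $\mathfrak E_\Psi$ consist of $\mathfrak C$ and the rules in Table 2.

Table 2: Rules for positive and negative clauses

$$\frac{I(U|X)\qquad I(Y|Xv)\ \text{ for all }v\in H}{I(Y|X)}\quad(\text{presence},\ \mathcal P)$$

where $H$ is a positive clause disjoint from $X$, and one of $H,Y$ is contained in $U$ while the other is disjoint from $U$;

$$\frac{}{I(v|X)}\quad(\text{absence},\ \mathcal N)$$

where $v\notin X$ and $XSv$ contains a negative clause.

**Theorem 8** *If $\Psi$ is essentially negative or essentially positive, then $\mathfrak E_\Psi$ axiomatizes pure implication under $\Psi$, and inferences within $V_0$ suffice.*

**Proof** We begin with soundness. Let $(K,A)$ be a $\Psi$-pair with patterns $p,q$. Suppose it violates the conclusion of $\mathcal P$ but not $I(U|X)$. Then $K$ lies on the same side of $U$ as $Y$, so it avoids $H$. Since $H$ meets $p\subseteq KA$, there is $v\in H\cap A$, and the pair violates $I(Y|Xv)$. If the pair violated an instance of $\mathcal N$, then $p$ or $q$ would contain $XSv$, and hence a negative clause. This is impossible.

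Suppose now that $\varphi$ has no inference within $V_0$. Apply Lemma 5 with $\mathfrak R=\mathfrak E_\Psi$ and $V=V_0$. We make two observations.

(a) *Every positive clause $H$ meets $XB$.* Otherwise $H\subseteq V_0-XB$. Since $Y\subseteq B$, the sets $H$ and $Y$ lie on opposite sides of $U$. Lemma 5(2) and $\mathcal P$ then give $I(Y|X)\in\Theta$, which is false.

(b) *For $b\in B$, the set $XSb$ contains no negative clause.* Suppose it does. If $b\notin V_0$, the clause lies in $XS$, and we may replace $b$ by an element of $Y$. So assume $b\in V_0$. Then $\mathcal N$ gives $I(b|X)\in\Theta$. As $|B|\ge2$, this contradicts Lemma 5(3).

For $b\in B$ put

$$p_b=\begin{cases}XSb&\text{if }\Psi\text{ is essentially negative},\\ X\cup(B\cap V_0)\cup\{b\}&\text{otherwise.}\end{cases}$$

In the first case, $p_b$ is a pattern by (b), and $S\subseteq XB$ by (a). In the second case, $p_b$ meets every positive clause by (a). The negative clauses are then units, and by (b) they avoid $XB$. In both cases $p_b$ is a pattern with $Xb\subseteq p_b\subseteq XB$.

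Choose $y\in Y$ and $z\in B-Y$, and let $K=(p_y\cup p_z)-X$. Then $(K,X)$ is a $\Psi$-pair that violates $\varphi$. Since $K\subseteq B$, it violates no member of $\Sigma$, by Lemma 5(3). Hence $\Sigma\not\models_\Psi\varphi$. ∎

For $\Psi=\text{true}$ we have $\mathfrak E_\Psi=\mathfrak C$, which is Theorem 12 of Koehler and Link (2014). For their open problem, one adds only the two-premise rule $\mathcal P$ with $H=\{v\}$ and $v\in S$.

**Example 9** *In the clinic, $\Psi=b\vee c$. The implication claimed in the introduction takes one step:*

$$\frac{I(bc|\emptyset)\qquad I(d|b)\qquad I(d|c)}{\mathcal P:\ I(d|\emptyset)}.$$

We next show that Theorem 8 covers every $\Gamma$ with a finite axiomatization. The obstacle is the ability to say "if $u$ is observed, then so is $v$". Given disjoint sets $O$ and $M$, call a pattern *regular* if it contains $O$ and avoids $M$. The following lemma is of a kind familiar from Boolean constraint satisfaction [Schaefer (1978); Allender et al. (2009)].

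**Lemma 10** *Suppose $\Gamma$ is neither essentially negative nor essentially positive. Then there is a $\Gamma$-formula with distinct variables $u,v$ and disjoint sets $O,M$ of other variables such that:*

1. *every regular pattern containing $u$ contains $v$;*
2. *some regular pattern contains both $u$ and $v$, and some contains neither.*

**Proof** Take $R\in\Gamma$ that is not essentially negative. If $R$ were closed under changing $1$ to $0$ in every coordinate that is not constantly $1$ on $R$, then unit clauses and negative clauses would define it. So there are $\alpha,\beta\in R$ and a coordinate $i$ with $\alpha_i=1$ and $\beta_i=0$, such that changing $\alpha_i$ to $0$ takes $\alpha$ out of $R$.

Choose such a $\beta$ at least Hamming distance from $\alpha$. The two tuples also differ at some $j\neq i$. Apply $R$ to distinct variables. Put each variable on which $\alpha$ and $\beta$ agree into $O$ or $M$, according to whether the common value is $1$ or $0$. By minimality, $\beta$ is the only regular tuple of $R$ with $0$ in coordinate $i$.

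If $\beta_j=0$, take coordinate $j$ as $u$ and coordinate $i$ as $v$, and we are done. Otherwise we have a formula $G_\vee$ with two distinguished variables whose regular values include $10$ and $01$, and exclude $00$.

Repeat the argument, with $0$ and $1$ exchanged, for a relation in $\Gamma$ that is not essentially positive. Either we are done, or we obtain a formula $G_\uparrow$ whose regular values include $10$ and $01$, and exclude $11$.

Now take $G_\uparrow(u,w)\wedge G_\vee(w,v)$, with all other variables distinct and with the unions of the sets $O$ and of the sets $M$. In a regular pattern, $u$ excludes $w$, and the absence of $w$ forces $v$. The values $101$ and $010$ of $(u,w,v)$ both occur. ∎

**Theorem 11** *For a finite set $\Gamma$ of Boolean relations, the following are equivalent:*

1. *$\Gamma$ is essentially negative or essentially positive;*
2. *there is $k$ such that pure implication under every $\Gamma$-formula has a $k$-ary axiomatization.*

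**Proof** Assume 1, and let $r$ bound the arities in $\Gamma$. Write a given $\Gamma$-formula with clauses of length at most $r$. Theorem 8 then provides a finite list of rules: $\mathfrak C$, $\mathcal N$, and one form of $\mathcal P$ for each clause length up to $r$.

Assume that 1 fails, and let $m\ge1$. Let $\Psi$ be the conjunction of $m$ disjoint copies of the formula in Lemma 10, with distinguished variables $u_i,v_i$. Let $O$ and $M$ be the unions of the corresponding sets. Put $U=\{u_1,\dots,u_m\}$, $J=M\cup\{v_1,\dots,v_m\}$, and

$$\Sigma=\{I(w|O),\ I(U|Ow)\mid w\in J\},\qquad\varphi=I(U|O).$$

*Step 1: $\Sigma\models_\Psi\varphi$.* Suppose $(K,A)$ is a witness, with patterns $p,q$. Then $O\subseteq A$ and $U$ splits $K$, so $|K|\ge2$. For $w\in J$, the statement $I(w|O)$ forces $w\notin K$, and $I(U|Ow)$ forces $w\notin A$. Thus $p$ and $q$ are regular and contain no $v_i$. They therefore contain no $u_i$, although $K$ meets $U$. This is a contradiction.

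*Step 2: implied statements with condition inside $O$.* For each $i$, choose a regular pattern $p_i$ that contains $e,u_i,v_i$ and no $u_j,v_j$ with $j\ne i$. Put $A_i=Ov_i$ and $K_i=p_i-A_i$. Choose also a regular pattern $p^*\supseteq U$.

The $\Psi$-pairs $(U,\ p^*-U)$ and $(K_i-u_i,\ A_iu_i)$ violate no member of $\Sigma$, since $U$ avoids $J$ and $K_i-u_i$ avoids $UJ$. Hence, if $\Sigma\models_\Psi I(Y|X)$ and $X\subseteq O$, then $Y$ splits neither $U$ nor $K_i-u_i$. For such a statement and every $i$,

$$Y\text{ splits }K_i\iff Y\text{ splits }\{u_i,e\}\iff Y\text{ splits }Ue.\tag{2}$$

*Step 3: some rule has $m$ premises.* Call $I(Y|X)$ *critical* if $X\subseteq O$ and $Y$ splits $Ue$. Then $\varphi$ is critical, and no member of $\Sigma$ is. Take any inference of $\varphi$ from $\Sigma$ by sound rules. All its statements are implied by $\Sigma$. Its first critical statement $\psi$ is obtained by a rule from non-critical premises.

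By (2), each $\Psi$-pair $(K_i,A_i)$ violates $\psi$. It therefore violates some premise $I(Y_i|X_i)$, where $X_i\subseteq Ov_i$. If $X_i\subseteq O$, this premise would be critical by (2). So $X_i-O=\{v_i\}$, and the $m$ premises are distinct. As $m$ was arbitrary, 2 fails. ∎

## 6 PURE AND V-IMPLICATION

For a fixed finite set $V\supseteq V_0$, the *$V$-symmetry rule* $\mathcal S_V$ infers $I(V-XY|X)$ from $I(Y|X)$.

**Theorem 12** *For every $\Psi$, we have $\Sigma\models_{\Psi,V}\varphi$ if and only if $\varphi$ is inferable from $\Sigma$ within $V$ by $\mathfrak C\cup\{\mathcal H,\mathcal S_V\}$. If $\Psi$ is essentially negative or essentially positive, the same holds for $\mathfrak E_\Psi\cup\{\mathcal S_V\}$.*

**Proof** A pair with $KA\subseteq V$ violates $I(Y|X)$ exactly when it violates $I(V-XY|X)$. Soundness therefore follows from Theorem 3.

Suppose $\Sigma\models_{\Psi,V}\varphi$. A witness for $\Sigma\cup\{I(V|\emptyset)\}$ and $\varphi$ would have $K\subseteq V$. Replacing $A$ by $A\cap V$ would give a witness within $V$, contrary to Theorem 3. Hence $\Sigma\cup\{I(V|\emptyset)\}\models_\Psi\varphi$. Since $\mathcal T$ and $\mathcal S_V$ infer $I(V|\emptyset)$, Theorems 6 and 8 apply. ∎

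Koehler and Link call a system *conscious of pure implication* if $\mathcal S_V$ is only ever needed in the last step of an inference. We show that $\mathfrak E_\Psi\cup\{\mathcal S_V\}$ has this property when $\Psi$ is essentially negative.

Fix such a $\Psi$ and $\varphi=I(Y|X)$. Call a variable $v$ *live* if $v\notin X$ and $XSv$ is a pattern. Call a finite set $K$ *stable* if there is no $I(Z|W)\in\Sigma$ such that $W\subseteq XS-K$ and $Z$ splits $K$.

**Lemma 13** *If $\Psi$ is essentially negative, then $\Sigma\not\models_{\Psi,V}I(Y|X)$ if and only if $Y$ splits some stable set of live variables in $V$.*

**Proof** Let $(K,A)$ be a witness within $V$. Its patterns contain $XS$, and each $v\in K$ lies in one of them. So $v$ is live. Also $XS-K\subseteq A$, so $K$ is stable.

Conversely, let $K$ be a set as stated, with $y\in K\cap Y$ and $z\in K-Y$. The patterns $XSy$ and $XSz$ yield the $\Psi$-pair $((K\cap S)yz,\ XS-K)$. It violates $\varphi$, and by stability of $K$ it violates no member of $\Sigma$. Apply Theorem 3. ∎

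Variables outside $V_{\Sigma,\varphi}$ are interchangeable as far as stability and splitting by $Y$ are concerned. Moreover, $e$ is live if any variable is. So in a stable set of live variables, any variables outside $V_{\Sigma,\varphi}$ may be replaced by $e$.

**Theorem 14** *Let $\Psi$ be essentially negative. If $\Sigma\models_{\Psi,V}I(Y|X)$, then $\Sigma\models_\Psi I(Y|X)$ or $\Sigma\models_\Psi I(V-XY|X)$. Hence $\mathfrak E_\Psi\cup\{\mathcal S_V\}$ is conscious of pure implication.*

**Proof** Suppose neither statement is purely implied, and choose $e\notin V$. By Lemma 13, there are stable sets $K_1,K_2\subseteq Ve$ of live variables that are split by $Y$ and by $V-XY$, respectively. If one of them omits $e$, it lies in $V-X$ and is split by $Y$.

Otherwise $K_1$ and $K_2$ intersect. A set that splits neither of them then does not split their union, so $K_1K_2$ is stable. Since $e$ occurs in no condition, $K_1K_2-e$ is stable too. It lies in $V$ and is split by $Y$.

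In either case Lemma 13 gives $\Sigma\not\models_{\Psi,V}I(Y|X)$. The last claim follows from Theorem 8. ∎

**Example 15** *Theorem 14 fails for $\Psi=b\vee c$. Let $V=\{a,b,c,d\}$ and $\Sigma=\{I(bc|\emptyset),I(a|b),I(d|c)\}$. We infer $I(cd|b)$ by $\mathcal S_V$, $I(c|b)$ by $\mathcal W$, and $I(d|b)$ by $\mathcal D$. Example 9 then gives $I(d|\emptyset)$. However, the witnesses $(\{d,e\},\{b\})$ and $(\{a,e\},\{c\})$ show that neither $I(d|\emptyset)$ nor $I(abc|\emptyset)$ is purely implied.*

## 7 ALGORITHMS & COMPLEXITY

Let $n=|V_{\Sigma,\varphi}|+1$. Written out in full over $V_{\Sigma,\varphi}e$, the statements of $\Sigma$ have total size $n|\Sigma|$. For $\Psi=\text{true}$, Theorem 18 of Koehler and Link (2014) exceeds this size by up to a logarithmic factor, inherited from Galil (1982). We remove that factor for all essentially negative $\Psi$. We use a unit-cost random access machine, with variables numbered consecutively, and write $\|\Psi\|$ for the length of $\Psi$.

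**Theorem 16** *For essentially negative $\Psi$, the problem $\Sigma\models_\Psi I(Y|X)$ can be decided in time $O(n(|\Sigma|+1)+\|\Psi\|)$.*

**Proof** Compute $S$ and the set $L$ of live variables in $V_{\Sigma,\varphi}e$, by counting the variables outside $XS$ in each negative clause. By Lemma 13 and the remark after it, we must decide whether $Y$ splits a stable subset of $L$. Let $I(Z_i|W_i)$, for $1\le i\le k$, be the members of $\Sigma$ with $W_i\subseteq XS$. Store membership in $Z_i$ and $W_i$ in a $k\times n$ table, and fix an order on $L$.

We maintain a partition of $L$. Each part $B$ is a sorted linked list and has a list of *active* indices. Each active index has a cursor, which points to an element of $B$ or to the end of the list. Initially $L$ is the only part, all indices are active, and all cursors are at the start. The invariants are:

1. if $i$ is active for $B$, no element of $B$ before its cursor is in $W_i$;
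2. if $i$ is inactive for $B$, then $Z_i$ does not split $B$;
3. every stable subset of $L$ lies within one part.

To process $B$, go through its active indices $i$. Advance the cursor of $i$ until it rests on an element of $W_i$ or reaches the end. In the latter case $W_i\cap B=\emptyset$. Then deactivate $i$ and scan $B$ to see whether $Z_i$ splits it.

If it does, replace $B$ by $B\cap Z_i$ and $B-Z_i$, and process both afresh. Each new part inherits the active indices. Each inherited cursor is placed on the first element of the new part that is not before the old cursor, or at the end if there is none. If no active index leads to a split, $B$ is final.

Invariants 1 and 2 are preserved by construction. Invariant 3 is preserved because $Z_i$ splits no stable subset of $B$ when $W_i\cap B=\emptyset$. Every final part is stable: it meets $W_i$ for active $i$, and is not split by $Z_i$ for inactive $i$. So the implication holds exactly when $Y$ splits no final part.

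Fewer than $2n$ parts are ever created. Traversing and copying their index lists takes $O(kn)$ time in total. The cursor of $i$ passes a given variable $v$ at most once, since $v$ remains before that cursor in all later parts containing $v$. Likewise, $v$ is scanned on behalf of $i$ at most once, since $i$ is inactive in all later parts containing $v$.

At a split, one backward pass through $B$ finds, for each position, the first element at or after it in each new part. Each cursor is then placed in constant time, and the pass is charged to the preceding scan. The total time for the refinement is $O((k+1)n)$. ∎

If the statements are given in the short form $I(Z|W)$ and are much shorter than $n$, Galil's bound in terms of their total length can be smaller than $n|\Sigma|$. Theorem 16 does not claim linear time in that measure.

**Theorem 17** *Let $\Gamma$ be a finite set of Boolean relations. Given $\Sigma$, $\varphi$ and a $\Gamma$-formula $\Psi$, the problem $\Sigma\models_\Psi\varphi$ is decidable in polynomial time if $\Gamma$ is Horn, and is coNP-complete otherwise.*

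**Proof** By Corollary 4, a witness and its patterns can be guessed within $V_0e$. So the problem is in coNP.

*Case 1: $\Gamma$ is Horn.* If some pattern contains a set $C$, there is a least such pattern $\mathrm{cl}(C)$. Unit propagation computes it or reports that there is none. Let $\varphi=I(Y|X)$. For each $y\in Y$ and $z\in V_0e-XY$, start with $A=X$ and repeat the following steps.

1. If $\mathrm{cl}(Ay)$ or $\mathrm{cl}(Az)$ does not exist, abandon $(y,z)$.
2. Put $K=(\mathrm{cl}(Ay)\cup\mathrm{cl}(Az))-A$. If $(K,A)$ violates no member of $\Sigma$, report non-implication.
3. Otherwise pick a violated $I(Z|W)\in\Sigma$. If $Z$ splits $\{y,z\}$, abandon $(y,z)$. If not, add to $A$ whichever of $K\cap Z$ and $K-Z$ avoids $y$ and $z$.

If all choices of $(y,z)$ are abandoned, report implication. Each repetition enlarges $A$ within $V_0e-\{y,z\}$, so the time is polynomial. A pair reported in step 2 is a witness.

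Conversely, let $(K^*,A^*)$ be a witness within $V_0e$, and choose $y\in K^*\cap Y$ and $z\in K^*-Y$. We show that this run keeps $A\subseteq A^*$ and is never abandoned. The inclusion holds initially. While it holds, each of $Ay$ and $Az$ lies in a pattern of the witness. So both closures exist, and $K\subseteq K^*A^*$.

In step 3 we have $W\subseteq A^*$, so $Z$ does not split $K^*$. Hence $Z$ does not split $\{y,z\}$, and the added variables lie outside $K^*$. They therefore lie in $A^*$. The run must end by reporting non-implication.

*Case 2: $\Gamma$ is not Horn.* Choose $R\in\Gamma$ and $\alpha,\beta\in R$ with $\alpha\wedge\beta\notin R$. Form an atom $C(u,v)$ from $R$ by placing $u$, $v$, $s$ or $f$ in coordinate $i$, according to whether $(\alpha_i,\beta_i)$ is $10$, $01$, $11$ or $00$. When $s$ is true and $f$ is false, this atom allows the values $10$ and $01$ of $(u,v)$, and forbids $00$.

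Let $F$ be a formula in conjunctive normal form. Introduce random variables $w_x$ and $w_{\neg x}$ for each variable $x$ of $F$, and one more random variable $y$. Let $J$ consist of $f$ and all the $w_\ell$. For each clause $c$ of $F$, let $W_c=\{w_\ell\mid\ell\in c\}$. Put

$$\Psi=\bigwedge_x C(w_x,w_{\neg x}),\qquad\varphi=I(y|s),$$

$$\Sigma=\{I(w|s)\mid w\in J\}\cup\{I(y|sf)\}\cup\{I(y|sW_c)\mid c\text{ a clause of }F\}.$$

Given a satisfying assignment of $F$, let $A$ consist of $s$ and the $w_\ell$ for false literals $\ell$. Then $Aye$ is a pattern, and $(\{y,e\},A)$ is a witness.

Conversely, let $(K,A)$ be a witness and $p$ one of its patterns. Then $s\in A$ and $y\in K$. The statements $I(w|s)$ force $K\cap J=\emptyset$, so $p\cap J=A\cap J$. The remaining statements force $f\notin p$ and $W_c\not\subseteq p$ for every $c$.

By $\Psi$, the pattern $p$ contains $w_x$ or $w_{\neg x}$ for each $x$. So the literals $\ell$ with $w_\ell\notin p$ are consistent, and they meet every clause. Thus $F$ is satisfiable. We conclude that $\Sigma\models_\Psi\varphi$ if and only if $F$ is unsatisfiable. ∎

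A non-empty relation that is both Horn and essentially positive has a least tuple. It contains every larger tuple that respects its negative unit clauses, so unit clauses define it. Such relations are therefore essentially negative, as is the empty relation. With this observation, Theorems 11, 16 and 17 give the table in the introduction.

## 8 RELATED WORK

Geiger and Pearl (1993) axiomatized SCI statements over a fixed set of fully observed variables. Gyssens, Niepert, and Van Gucht (2014) allowed non-saturated conclusions. Kenig and Suciu (2022) obtained approximate implications and counterexamples with two assignments, also without missing data. For general conditional independence, Studený (1992) showed that no bound on the number of premises suffices. Theorem 11 locates this phenomenon among saturated statements, where it is caused by the constraints on missing data.

Link (2013a) introduced the semantics of missing data used here and obtained counterexamples with two assignments for $\Psi=\text{true}$. Link (2013b) added a set $S$ of complete variables over a fixed $V$. Undetermined universes go back to Biskup (1980). They were applied to SCI statements by Biskup, Hartmann, and Link (2012) when no variable can be missing, and by Koehler and Link (2014) when all can.

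In database theory, Hartmann and Link (2012) treated multivalued dependencies with NOT NULL attributes. Ferrarotti, Hartmann, and Link (2013) studied such dependencies over undetermined universes. The case $\Psi=\bigwedge_{v\in S}v$ of Theorems 8 and 14 is a probabilistic counterpart of that work, and the two-premise form of $\mathcal P$ is a variant of the transitivity and subset rules used since Biskup (1980).

Atzeni and Morfuni (1986) studied axiomatizability and complexity for functional dependencies under existence and disjunctive existence constraints, which are special formulae $\Psi$. Hannula et al. (2025) considered unconditional independence under a possible-worlds reading of null markers. We know of no earlier axiomatization or classification for SCI statements or multivalued dependencies under arbitrary propositional constraints on missing data.

Classifying a problem by its set of Boolean relations follows Schaefer (1978). The essentially positive and essentially negative classes also play a special role in Allender et al. (2009). The cursors in Theorem 16 resemble the support pointers of Bessière (1994).

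## 9 CONCLUSION

Pure implication of SCI statements was axiomatized under every propositional constraint on missing data, by adding one rule to the system of Koehler and Link. For constraints built from finitely many Boolean relations, a finite axiomatization exists exactly in the essentially negative and essentially positive cases. Unless P = NP, a polynomial-time algorithm exists exactly in the Horn case. The essentially negative constraints, which include any declaration of complete variables, have both properties. For them, symmetry is needed only in the last step of an inference, and implication is decidable in time linear in the fully written input. Non-saturated conclusions, and linear time for statements in short form, are not settled here.
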